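\documentclass{scrartcl}
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\bbbn}{{\mathbb N}}
\newcommand{\bbbr}{{\mathbb R}}
\newcommand{\bbbk}{{\mathbb K}}
\newcommand{\Idx}{{\mathcal I}}
\newcommand{\Blk}{{\mathcal B}}
\newcommand{\Ord}{{\mathcal O}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\ord}{ord}
\newtheorem{defi}{Definition}[section]
\newtheorem{lemm}[defi]{Lemma}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{rema}[defi]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \emph{#1.} }{\hfill \ %
    \vrule width 0.5em height 0.5em depth 0em\par\medskip}
\title{An exact solver for ${\mathcal H}$-matrix systems on curves,
  surfaces and volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
\noindent
Systems of linear equations given by hierarchical matrices
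(${\mathcal H}$-matrices) are usually solved approximately.
For the simplest format, and assuming that all diagonal blocks of the
hierarchy are regular, B\"orm and G\"ordes have given an exact solver with
$\Ord(n\log^2 n)$ operations for the setup and $\Ord(n\log n)$ per
right-hand side.
They leave open how to treat the structures arising from three-dimensional
integral equations.

We give a deterministic exact solver for all regular
${\mathcal H}$-matrices with geometrically local blocks.
This class includes the standard admissibility condition on dyadic cluster
trees and allows graded meshes.
For bounded rank and quasi-uniform surface meshes, the setup takes
$\Ord(n^{\omega/2+\varepsilon})$ operations, where $\omega$ is the exponent
of matrix multiplication, and a right-hand side still takes $\Ord(n\log n)$.
For geometries of dimension at most two, we prove a worst-case lower bound
in real arithmetic that matches the cost of the setup, up to $\varepsilon$
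in the exponents, simultaneously in the rank, the number of blocks and the
number of levels.
\end{abstract}

\section{Introduction}

An ${\mathcal H}$-matrix \cite{HA99,GRHA02} is made up of low-rank blocks
of many different sizes.
It can be multiplied by a vector exactly and in almost linear time.
Its inverse and its triangular factors generally have blocks of higher
rank, so the usual factorization algorithms truncate intermediate results
and return approximations.

B\"orm and G\"ordes \cite{BOGO14} have shown that truncation can be avoided
if the matrix is bisected recursively, all off-diagonal blocks have low
rank, and all diagonal blocks are regular.
Their method needs $\Ord(n\log^2 n)$ operations once and $\Ord(n\log n)$
for each right-hand side; see \cite{AMDA13,MAON25} for related methods.
Matrices arising from three-dimensional integral equations do not have
this simple structure, since only blocks belonging to well-separated
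clusters have low rank.
Whether the approach extends to such matrices is left open in
\cite[Remark~3.3]{BOGO14}.

In this paper we construct an exact solver for these structures and show
that its exponents are the best possible on curves and surfaces.
We consider sums of $N$ geometrically local blocks of rank $k$ on $p$
levels, with indices attached to a point set of dimension $d\geq 1$
(Definitions~\ref{de:dimension} and~\ref{de:hmatrix}).
The matrix has to be regular, but none of its submatrices has to be, and
the entries may come from any field.
If $m\times m$ matrices can be multiplied in $\Ord(m^\tau)$ operations,
$2<\tau\leq 3$, the setup phase and the solution phase require
\begin{equation}\label{intro_bounds}
  \Ord\bigl(k^\tau(Np^{\tau-1}+N^{\tau(1-1/d)})\bigr)
  \qquad\text{and}\qquad
  \Ord\bigl(k^2(Np+N^{2(1-1/d)})\bigr)
\end{equation}
operations, respectively, where the second term of either bound gains a
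factor $\log N$ if its exponent equals one (Theorem~\ref{th:main}).
The elimination order is based on a tree that depends only on the block
structure and can be found in almost linear time.
For quasi-uniform meshes with $n$ unknowns we obtain the following orders:
\begin{center}
\begin{tabular}{l|l|l}
  & setup & each right-hand side\\
  \hline
  curves, simple format & $n(k\log n)^{\tau-1}$ & $nk\log n$\\
  surfaces & $(nk)^{\tau/2}$ & $nk\log n$\\
  volumes in $\bbbr^3$ & $(n^2k)^{\tau/3}$ & $(n^2k)^{2/3}$
\end{tabular}
\end{center}
For $\tau=3$, the first line contains the result of \cite{BOGO14}, without
the assumption on the diagonal blocks.
According to the recent preprint \cite{OP26}, every $\tau>9/4$ can be used
for real and complex matrices.
For bounded rank, the setup then takes $\Ord(n\log^{5/4+\varepsilon}n)$,
$\Ord(n^{9/8+\varepsilon})$ and $\Ord(n^{3/2+\varepsilon})$ operations in
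the three cases.

Let $\omega$ be the infimum of the possible values of $\tau$.
For real matrices and $1\leq d\leq 2$, we prove that every exact algorithm
needs
\begin{equation*}
  \Omega\bigl(k^\omega(Np^{\omega-1}+N^{\omega(1-1/d)})\bigr)
\end{equation*}
operations on some block structure of our class, even for a single
right-hand side and a matrix close to the identity
(Theorem~\ref{th:lower}).
For boundary element matrices in three dimensions, the answer to the
question of \cite{BOGO14} therefore has two parts:
the $\Ord(n\log n)$ solution phase carries over, while the optimal exponent
of the setup is $\omega/2$, so that $\Ord(n\log^2 n)$ is impossible unless
$\omega=2$.
For $d>2$ we have no matching lower bound.

The closest earlier methods embed a rank-structured matrix in a larger
sparse one.
This has been done for hierarchically semi-separable matrices in
\cite{CDGLP06,HOGR12} and for multipole matrices in \cite{PA04,AMDA14};
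in \cite{AMDA14} the fill-in is truncated.
We combine such an embedding with nested dissection \cite{GE73,LRT79}.
The exponent $3(1-1/d)$ is familiar from sparse matrices and from recursive
skeletonization \cite{HOGR12}, and Alon and Yuster \cite{ALYU13} obtain the
exponent $\omega/2$ for planar sparse systems over arbitrary fields.
Our contribution is an exact algorithm for blocks without nested bases on
arbitrarily graded point sets, with a dependence on $k$, $N$ and $p$ that
we prove to be sharp for $d\leq 2$.
The lower bound adapts a method of Andrews and Forbes \cite{ANFO22,AN22}.
A related bound with exponent $\omega/2$, for counting perfect matchings in
planar graphs, is due to Curticapean and Wang \cite{CUWA26}.

\section{Matrix structure and basic idea}

Let $\bbbk$ be a field and $\Idx$ a set of $n$ indices.
Each $i\in\Idx$ is attached to a point $\xi_i\in\bbbr^D$, and several
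indices may share a point.
We measure distances in the maximum norm.
Cubes are axis-parallel and, unless stated otherwise, closed.

\begin{defi}[Dimension]
\label{de:dimension}
Let $d\geq 1$ be real.
The points $\xi_i$ have \emph{dimension} $d$ with constant $C_{\rm geo}$
if, for all $0<\delta\leq R$, those lying in any cube of side $R$ can be
covered by at most $C_{\rm geo}(R/\delta)^d$ cubes of side $\delta$.
We write $\gamma:=1-1/d$.
\end{defi}

We can always take $d=D$.
Points on a curve or surface consisting of finitely many bi-Lipschitz
patches have dimension $1$ or $2$, respectively, with a constant that does
not depend on how they are distributed.

\begin{defi}[${\mathcal H}$-matrix]
\label{de:hmatrix}
A \emph{block structure} is a finite nonempty set $\Blk$ of \emph{blocks}
$b$, each with a nonempty \emph{support} $\Idx_b\subseteq\Idx$ and a
\emph{level} $\ell_b\in{\mathbb Z}$, such that
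\begin{enumerate}
\item the set $\{\xi_i : i\in\Idx_b\}$ has diameter at most $2^{-\ell_b}$,
  and
\item for every $\ell$, a cube of side $2^{-\ell}$ intersects this set for
  at most $C_{\rm sp}$ blocks of level $\ell$.
\end{enumerate}
We let $N:=\#\Blk$ and denote the number of different levels by $p$.
An \emph{${\mathcal H}$-matrix of rank $k$} is a matrix given in the form
\begin{equation}\label{hmatrix}
  A=\sum_{b\in\Blk}U_bV_b^T,\qquad U_b,V_b\in\bbbk^{\Idx\times k},
\end{equation}
where the rows of $U_b$ and $V_b$ outside of $\Idx_b$ vanish.
\end{defi}

All implied constants in our upper bounds depend only on $D$, $d$,
$C_{\rm geo}$, $C_{\rm sp}$ and the algorithm used for multiplying dense
matrices.
Note that $p\leq N$ and that each point belongs to at most $C_{\rm sp}p$
blocks.

\begin{rema}[Standard structures]
\label{re:standard}
Let the points lie in $[0,1)^D$, with at most $k$ indices per point.
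A cluster of depth $j$ is the nonempty set of indices in a half-open dyadic
cube of side $2^{-j}$.
Starting with $\Idx$, we subdivide clusters as long as they have more than
$k$ elements.
A pair $(t,s)$ of clusters of depth $j$ is admissible if the distance of
their cubes is at least $2^{-j}/\eta$, for a fixed $\eta>0$.
Starting with $(\Idx,\Idx)$, an inadmissible pair is replaced by all pairs
of sons, provided that both clusters have sons.
This is the standard construction, cf.~\cite{GRHA02}.
If the admissible submatrices have rank at most $k$, then so do all
submatrices of the resulting partition.

Let $\Idx_{(t,s)}:=t\cup s$.
Since the father of a pair is inadmissible, this set has diameter at most
$2^{a-j}$, where $a:=\lceil\log_2(4+2/\eta)\rceil$.
Definition~\ref{de:hmatrix} holds with $\ell_{(t,s)}=j-a$ and
$C_{\rm sp}=(3\cdot 2^a+1)^{2D}$.
The same argument applies if admissibility is tested with bounding boxes
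that exceed the cubes by a constant factor.

We call points of dimension $d$ quasi-uniform if each carries a bounded
number of indices and their mutual distances are $\Omega(n^{-1/d})$.
A cluster with sons then has side $\Omega((k/n)^{1/d})$, and there are
$\Ord(2^{jd})$ clusters of depth $j$.
For $k\leq n$ this yields $N=\Ord(n/k)$ and $p=\Ord(\log(2n/k))$.

The simple format of \cite{BOGO14} with leaf size $n_0$ is also covered:
take $\xi_i=i$, $d=1$, $k=n_0$ and $C_{\rm sp}=6$, and give a block with a
support of $m$ consecutive indices the level $-\lceil\log_2 m\rceil$.
\end{rema}

Our task is to solve
\begin{equation}\label{problem}
  Ax=z.
\end{equation}
We place the factors in (\ref{hmatrix}) side by side to get $A=UV^T$, and
we treat $y:=V^Tx$ as an additional unknown.
Then (\ref{problem}) is equivalent to
\begin{equation}\label{extended}
  \widehat A\begin{pmatrix}x\\ y\end{pmatrix}
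  =\begin{pmatrix}z\\ 0\end{pmatrix},\qquad
  \widehat A:=\begin{pmatrix}0 & U\\ V^T & -I\end{pmatrix},
\end{equation}
and $\det\widehat A=(-1)^{kN}\det A$.
The rows and columns of $\widehat A$ are indexed by
$\Idx\cup(\Blk\times[k])$, where $[k]:=\{1,\ldots,k\}$.
We write $\row(X)$ and $\col(X)$ for the index sets of a matrix $X$ and
$\ord(X)$ for the order of a square matrix.
Matrices with different index sets are extended by zero before they are
added.

Let $\sigma\subseteq\Idx$.
A block \emph{meets} $\sigma$ if its support intersects $\sigma$.
The set $\Blk_\sigma$ of these blocks consists of the \emph{inner blocks}
and the \emph{boundary blocks}
\begin{align*}
  \Blk_\sigma^\circ&:=\{b\in\Blk : \Idx_b\subseteq\sigma\}, &
  \partial\sigma&:=\Blk_\sigma\setminus\Blk_\sigma^\circ.
\end{align*}
We denote their numbers by $\mu(\sigma)$ and $\beta(\sigma)$, respectively,
and introduce the index sets
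\begin{align*}
  E_\sigma&:=\sigma\cup(\Blk_\sigma^\circ\times[k]), &
  \Gamma_\sigma&:=\partial\sigma\times[k].
\end{align*}
The \emph{local matrix} $\widehat A_\sigma$ has the index set
$E_\sigma\cup\Gamma_\sigma$.
It contains those entries of $\widehat A$ whose row or column lies in
$\sigma$ and the diagonal entries $-1$ belonging to inner blocks.
All other entries are zero.
The factors of an inner block vanish outside of $\sigma$, and therefore
\begin{equation}\label{locality}
  \widehat A-\widehat A_\sigma
  \text{ vanishes in all rows and all columns from }E_\sigma.
\end{equation}
For disjoint sets $\sigma$ and $\sigma'$, the definitions also imply
\begin{equation}\label{disjoint}
  E_\sigma\cap(E_{\sigma'}\cup\Gamma_{\sigma'})=\emptyset.
\end{equation}
We would like to eliminate all of $E_\sigma$, but the corresponding
submatrix may be singular.
We therefore eliminate as much as possible and delay the rest, as in the
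multifrontal method \cite{DURE83}.

\begin{defi}[Reduced matrix]
Let $R,C\subseteq E_\sigma$ be such that $\widehat A|_{R\times C}$ is
regular and has the largest possible order.
The Schur complement $S_\sigma$ of this submatrix in $\widehat A_\sigma$ is
called a \emph{reduced matrix} of $\sigma$.
\end{defi}

The regularity of $A$ alone limits the number of delayed pivots.
A similar principle is used for matrices of small treewidth in \cite{FHT25}.

\begin{lemm}[Delayed pivots]
\label{le:delayed}
If $A$ is regular, we have $\ord(S_\sigma)\leq 2k\beta(\sigma)$ and
$\#\sigma\leq k\,\#\Blk_\sigma$ for all $\sigma\subseteq\Idx$.
\end{lemm}
\begin{proof}
The rows of $\widehat A$ from $E_\sigma$ are linearly independent, and by
(\ref{locality}) they vanish outside of $E_\sigma\cup\Gamma_\sigma$.
Hence $r:=\rank\widehat A|_{E_\sigma\times E_\sigma}$ satisfies
$\#E_\sigma\leq r+\#\Gamma_\sigma$, and
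\begin{equation*}
  \ord(S_\sigma)=\#E_\sigma+\#\Gamma_\sigma-r
  \leq 2\,\#\Gamma_\sigma=2k\beta(\sigma).
\end{equation*}
The rows of $A$ from $\sigma$ are also independent, and they form a sum of
$\#\Blk_\sigma$ matrices of rank at most $k$.
\end{proof}

Reduced matrices can be computed recursively.
If $\sigma$ is the disjoint union of $\sigma_1$ and $\sigma_2$, we have
\begin{equation}\label{assembly}
  \widehat A_\sigma=\widehat A_{\sigma_1}+\widehat A_{\sigma_2}-J_\sigma,
\end{equation}
where $J_\sigma$ is the identity on
$E_\sigma\setminus(E_{\sigma_1}\cup E_{\sigma_2})$.
We define the \emph{front} of $\sigma$ by
\begin{equation}\label{front}
  F_\sigma:=S_{\sigma_1}+S_{\sigma_2}-J_\sigma.
\end{equation}
Its row and column sets are the unions of those of $S_{\sigma_1}$ and
$S_{\sigma_2}$.
For a set that is not split, we let $F_\sigma:=\widehat A_\sigma$.
In both cases we choose a regular submatrix $P_\sigma$ of $F_\sigma$ of
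largest order among those with rows and columns in $E_\sigma$; it may be
empty.
After reordering rows and columns, we can write
\begin{equation}\label{step}
  F_\sigma=\begin{pmatrix}P_\sigma & Q_\sigma\\
                          W_\sigma & T_\sigma\end{pmatrix}
  =\begin{pmatrix}I & \\ L_\sigma & I\end{pmatrix}
   \begin{pmatrix}P_\sigma & Q_\sigma\\ & S_\sigma\end{pmatrix},
  \qquad
  \begin{aligned}
    L_\sigma&:=W_\sigma P_\sigma^{-1},\\
    S_\sigma&:=T_\sigma-L_\sigma Q_\sigma.
  \end{aligned}
\end{equation}

\begin{lemm}[Merging]
\label{le:merging}
The matrix $S_\sigma$ in (\ref{step}) is a reduced matrix of $\sigma$.
\end{lemm}
\begin{proof}
If $\sigma$ is not split, this is the definition.
Otherwise let $R_\nu,C_\nu\subseteq E_{\sigma_\nu}$ be the sets that define
$S_{\sigma_\nu}$, $\nu\in\{1,2\}$.
By (\ref{disjoint}) and (\ref{assembly}), the matrices $\widehat A_\sigma$
and $\widehat A_{\sigma_\nu}$ agree in the rows and columns from
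$E_{\sigma_\nu}$.
The submatrix of $\widehat A_\sigma$ on
$(R_1\cup R_2)\times(C_1\cup C_2)$ is thus block diagonal and regular, and
its Schur complement is $F_\sigma$.
Restricting this elimination to $E_\sigma\times E_\sigma$ gives
\begin{equation*}
  \rank\widehat A|_{E_\sigma\times E_\sigma}
  =\#R_1+\#R_2+\ord(P_\sigma).
\end{equation*}
The three pivot blocks together therefore select a regular submatrix of
largest order, and eliminating them one after another yields its Schur
complement.
\end{proof}

All computations thus involve only dense matrices whose order is governed
by the number of boundary blocks.
It remains to split $\Idx$ in such a way that this number stays small.

\section{Algorithm and complexity}

A \emph{dissection} is a binary tree of nonempty subsets of $\Idx$ with
root $\Idx$, in which every node other than a leaf is the disjoint union of
its two sons.
Once the matrices in (\ref{step}) are available for all nodes, we can solve
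(\ref{extended}) by the two substitutions in Figure~\ref{fi:solve}.
The matrices are prepared by the procedure in Figure~\ref{fi:setup}.

\begin{figure}[ht]
\begin{tabbing}
{\bf procedure} forward($\sigma$, {\bf var} $w$);\\
{\bf begin}\\
\quad\= {\bf for} all sons $\sigma'$ of $\sigma$ {\bf do}
        forward($\sigma'$, $w$)\\
\> $w|_{\row(S_\sigma)}\gets
    w|_{\row(S_\sigma)}-L_\sigma w|_{\row(P_\sigma)}$\\
{\bf end}\\[1ex]
{\bf procedure} backward($\sigma$, $w$, {\bf var} $v$);\\
{\bf begin}\\
\> $v|_{\col(P_\sigma)}\gets P_\sigma^{-1}
    (w|_{\row(P_\sigma)}-Q_\sigma v|_{\col(S_\sigma)})$\\
\> {\bf for} all sons $\sigma'$ of $\sigma$ {\bf do}
        backward($\sigma'$, $w$, $v$)\\
{\bf end}
\end{tabbing}
\caption{Solution phase: starting with $w=(z,0)$, call forward($\Idx$, $w$)
  and then backward($\Idx$, $w$, $v$). The result is $x=v|_\Idx$.}
\label{fi:solve}
\end{figure}

\begin{figure}[ht]
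\begin{tabbing}
{\bf procedure} setup($\sigma$);\\
{\bf begin}\\
\quad\= {\bf if} $\sigma$ is a leaf {\bf then begin}\\
\> \quad\= {\bf if} $\#\sigma>k\,\#\Blk_\sigma$ {\bf then}
           stop with ``singular''\\
\> \> $F_\sigma\gets\widehat A_\sigma$\\
\> {\bf end else begin}\\
\> \> setup($\sigma_1$);\quad setup($\sigma_2$)\\
\> \> $F_\sigma\gets S_{\sigma_1}+S_{\sigma_2}-J_\sigma$\\
\> {\bf end}\\
\> Find $P_\sigma$ and compute $P_\sigma^{-1}$, $L_\sigma$ and $S_\sigma$
   as in (\ref{step})\\
\> {\bf if} $\ord(S_\sigma)>2k\beta(\sigma)$ {\bf then}
   stop with ``singular''\\
{\bf end}
\end{tabbing}
\caption{Setup phase, called with $\sigma=\Idx$.}
\label{fi:setup}
\end{figure}

\begin{lemm}[Correctness]
\label{le:correct}
The setup reports ``singular'' if and only if $A$ is singular.
Otherwise the solution phase returns $A^{-1}z$, and
$\det A=\pm\prod_\sigma\det P_\sigma$ with a sign determined by $kN$ and
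the order of the pivot rows and columns.
\end{lemm}
\begin{proof}
If $A$ is regular, the setup does not stop early, due to
Lemmas~\ref{le:delayed} and~\ref{le:merging}.
Conversely, if it runs to its end, $\beta(\Idx)=0$ shows that $S_\Idx$ is
empty, so $\widehat A_\Idx=\widehat A$ is regular.

We claim that the setup carries out a block Gaussian elimination of
$\widehat A$ with the pivots $P_\sigma$, and that the remaining matrix,
extended by zero, is always
\begin{equation}\label{invariant}
  \widehat A+\sum_{\sigma'}(S_{\sigma'}-\widehat A_{\sigma'}),
\end{equation}
where $\sigma'$ runs over the maximal nodes that have been completed.
This holds at the beginning.
When the front of $\sigma$ is formed, these nodes are the sons of $\sigma$,
if any, and nodes disjoint from $\sigma$.
The sons contribute $F_\sigma-\widehat A_\sigma$ to the sum.
By (\ref{locality}) and (\ref{disjoint}), the matrix (\ref{invariant})
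therefore agrees with $F_\sigma$ in all rows and columns from $E_\sigma$,
in particular in the pivot rows and columns.
Eliminating $P_\sigma$ subtracts $F_\sigma-S_\sigma$, which restores the
form (\ref{invariant}).

The procedures in Figure~\ref{fi:solve} are the forward and backward
substitutions for this elimination.
The formula for the determinant follows as well.
\end{proof}

We now construct a suitable dissection.
Let
\begin{align*}
  c&:=\frac{1}{5^D+1}, &
  C_0&:=\frac{2C_{\rm sp}}{c}.
\end{align*}
The next lemma uses the averaging over concentric sets that is known from
geometric separator theorems \cite{HP11,SISR17}.

\begin{lemm}[Splitting]
\label{le:splitting}
There is a constant $C_{\rm cut}$ with the following property.
Let $\sigma\subseteq\Idx$ and ${\mathcal W}\subseteq\Blk_\sigma$ with
$\#{\mathcal W}\geq C_0p$.
Then $\sigma$ is the disjoint union of two sets $\sigma_1,\sigma_2$ such
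that each is met by at least $c\,\#{\mathcal W}$ blocks of ${\mathcal W}$,
while at most $C_{\rm cut}((\#\Blk_\sigma)^\gamma+p)$ blocks of $\Blk$ are
\emph{cut}, i.e., meet both.
\end{lemm}
\begin{proof}
Let $w:=\#{\mathcal W}$ and $v:=\lceil cw\rceil$.
For each $b\in{\mathcal W}$, we place a marker at a point $\xi_i$ with
$i\in\Idx_b\cap\sigma$.
In each direction we sort the coordinates of the $w$ markers and select
those in the positions $v,2v,\ldots$.
The Cartesian product $Y$ of the selected values has at most $c^{-D}$
points.
Every cube with at least $v$ markers contains a point of $Y$, since each of
its sides covers $v$ consecutive positions.

Among the cubes with center in $Y$ and at least $v$ markers, we choose one
of smallest radius (half side) $r$ and denote its center by $y$.
A single point carries at most $C_{\rm sp}p<v$ markers, so $r>0$.
A cube of side less than $r$ has fewer than $cw$ markers, since it would
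otherwise lie in a cube of radius less than $r$ around a point of $Y$.
The cube $Q$ of radius $2r$ around $y$ is the union of $5^D$ cubes of side
$4r/5$ and thus has fewer than $5^Dcw=(1-c)w$ markers.
For every $\varrho\in[r,2r]$, both of the sets
\begin{align*}
  \sigma_1&:=\{i\in\sigma : \|\xi_i-y\|\leq\varrho\}, &
  \sigma_2&:=\sigma\setminus\sigma_1
\end{align*}
are consequently met by at least $cw$ blocks of ${\mathcal W}$.

We average the number of cut blocks over $\varrho\in[r,2r]$.
A block of level $\ell$ can be cut only if it belongs to $\Blk_\sigma$ and
has a point in $Q$, and only for $\varrho$ in an interval of length at most
$2^{-\ell}$.
Let $M:=\#\Blk_\sigma$.
The levels with $2^{-\ell}>r$ contribute at most $4^DC_{\rm sp}p$, since
$Q$ is covered by $4^D$ cubes of side $2^{-\ell}$.
The levels with $2^{-\ell}\leq rM^{-1/d}$ contribute at most
$M\cdot M^{-1/d}=M^\gamma$.
For the other levels we have $1\leq r2^\ell<M^{1/d}$, and by
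Definitions~\ref{de:dimension} and~\ref{de:hmatrix} each contributes at most
\begin{equation*}
  C_{\rm sp}C_{\rm geo}(4r2^\ell)^d\,\frac{2^{-\ell}}{r}
  =4^dC_{\rm sp}C_{\rm geo}(r2^\ell)^{d-1}.
\end{equation*}
For $d>1$, these terms form a geometric sum of size $\Ord(M^\gamma)$.
For $d=1$, their sum is $\Ord(p)$.
We choose a $\varrho$ for which the average is not exceeded.
\end{proof}

If we balanced only the inner blocks, the terms $p$ from successive splits
could accumulate in the boundaries.
Following an idea of Frederickson \cite{FR87}, we balance the boundary
blocks as well.
Let
\begin{align*}
  M_g&:=2^{-g}N, &
  f_g&:=M_g^\gamma+p &
  &\text{ for all } g\in\bbbn_0,
\end{align*}
and let $G$ be the largest $g$ with $M_g\geq C_0p$, or $G:=0$ if there is
none.
In both cases we have $M_G<2C_0p$ and $2^G\leq N/p$.

\begin{lemm}[Dissection]
\label{le:dissection}
There is a dissection whose nodes are divided into generations
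$0,\ldots,G$ such that brothers belong to the same generation, generation
$g$ has $\Ord(2^g)$ nodes, these nodes satisfy $\beta(\sigma)=\Ord(f_g)$,
and all leaves satisfy $\#\Blk_\sigma=\Ord(p)$.
\end{lemm}
\begin{proof}
Since $\gamma<1$, we can choose constants $h\in\bbbn$, $\theta>0$ and
$\kappa\geq C_0$, in this order, with
\begin{gather*}
  (1-c/2)^h\leq 1/3,\qquad
  \theta\leq\min\{c/2,1/h\},\qquad
  2^{\gamma-1}+4^{h+1}\theta\leq 1,\\
  C_{\rm cut}(2+3\kappa^\gamma)\leq\theta\kappa.
\end{gather*}
We construct successively finer partitions
${\mathcal P}_0,\ldots,{\mathcal P}_G$ of $\Idx$ with
\begin{equation}\label{generation}
  \mu(\sigma)\leq M_g,\quad
  \beta(\sigma)\leq\kappa f_g
  \quad\text{for all }\sigma\in{\mathcal P}_g,\qquad
  \sum_{\sigma\in{\mathcal P}_g}\beta(\sigma)\leq 2^g\kappa f_g.
\end{equation}
The partition ${\mathcal P}_0:=\{\Idx\}$ has these properties and forms
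generation $0$.

Let $1\leq g\leq G$.
If Lemma~\ref{le:splitting} is applied to a set with
$\mu(\sigma)\leq 2M_g$ and $\beta(\sigma)\leq 3\kappa f_g$, the number of
cut blocks is at most
\begin{equation}\label{cutbound}
  C_{\rm cut}\bigl((2M_g)^\gamma+(3\kappa f_g)^\gamma+p\bigr)
  \leq C_{\rm cut}(2+3\kappa^\gamma)f_g\leq\theta\kappa f_g.
\end{equation}
Due to $f_{g-1}\leq 2^\gamma f_g$, each $\sigma\in{\mathcal P}_{g-1}$
satisfies $\mu(\sigma)\leq 2M_g$ and $\beta(\sigma)\leq 2\kappa f_g$.
We refine it in two stages.

In the first stage, we split recursively with
${\mathcal W}=\Blk_\sigma^\circ$ as long as $\mu(\sigma)>M_g$.
This is allowed since $M_g\geq C_0p$.
An inner block of one son does not meet the other, so
$\mu(\sigma_\nu)\leq(1-c)\mu(\sigma)$, and the recursion has depth at most
$h$.
A boundary block of a son is either cut or a boundary block of the father.
By (\ref{cutbound}), all sets of this stage therefore have at most
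$(2+h\theta)\kappa f_g\leq 3\kappa f_g$ boundary blocks.

In the second stage, we split recursively with
${\mathcal W}=\partial\sigma$ as long as $\beta(\sigma)>\kappa f_g$.
This is allowed since $\kappa f_g\geq C_0p$, and it does not increase $\mu$.
At most $(1-c)\beta(\sigma)$ blocks of $\partial\sigma$ meet a given son
and not its brother, so
\begin{equation*}
  \beta(\sigma_\nu)\leq(1-c)\beta(\sigma)+\theta\kappa f_g
  \leq(1-c/2)\beta(\sigma),
\end{equation*}
and the depth is again at most $h$.

All sets created in the two stages form generation $g$, and the refined
partition is ${\mathcal P}_g$.
It satisfies the first two inequalities of (\ref{generation}).
A set of ${\mathcal P}_{g-1}$ causes fewer than $4^h$ splits, and none
unless $\mu(\sigma)>M_g$ or $\beta(\sigma)>\kappa f_g$.
Disjoint sets have different inner blocks, so the number of these sets is
at most
\begin{equation*}
  \frac{N}{M_g}+\frac{2^{g-1}\kappa f_{g-1}}{\kappa f_g}\leq 2^{g+1}.
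\end{equation*}
Generation $g$ thus has $\Ord(2^g)$ nodes.
A split increases the sum of the values $\beta$ by at most twice the number
of cut blocks, and we find
\begin{equation*}
  \sum_{\sigma\in{\mathcal P}_g}\beta(\sigma)
  \leq 2^{g-1}\kappa f_{g-1}+2^{g+1}4^h\cdot 2\theta\kappa f_g
  \leq(2^{\gamma-1}+4^{h+1}\theta)\,2^g\kappa f_g
  \leq 2^g\kappa f_g.
\end{equation*}
This completes the induction.
The leaves are the sets of ${\mathcal P}_G$, and they satisfy
$\#\Blk_\sigma\leq M_G+\kappa f_G=\Ord(p)$.
\end{proof}

The construction does not look at the matrix entries.
Splitting $\sigma$ amounts to scanning and sorting a bounded number of
lists of length $\Ord(p\,\#\sigma)$, and the tree has depth at most $2hG$.
It can therefore be built with $\Ord(np\log^2(2np))$ operations on
coordinates and indices, once for each block structure.
For the simple format no search is needed, since the given bisection,
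stopped after $G$ steps, already has the required properties.

From now on we use the dissection of Lemma~\ref{le:dissection} and count
arithmetic operations and zero tests in $\bbbk$.
For $a\geq 1$, let
\begin{equation*}
  \Lambda_a(N):=\begin{cases}
    N &\text{ if } a(1-1/d)<1,\\
    N\log(2N) &\text{ if } a(1-1/d)=1,\\
    N^{a(1-1/d)} &\text{ otherwise.}
  \end{cases}
\end{equation*}

\begin{theo}[Preparing and solving]
\label{th:main}
Assume that $m\times m$ matrices over $\bbbk$ can be multiplied in
$\Ord(m^\tau)$ operations, where $2<\tau\leq 3$.
Let $A$ be an ${\mathcal H}$-matrix of rank $k$ with $N$ blocks on $p$
levels, for points of dimension $d$.

Then the setup phase decides whether $A$ is regular, and can also return
$\det A$, using
\begin{equation*}
  \Ord\bigl(k^\tau(Np^{\tau-1}+\Lambda_\tau(N))\bigr)
\end{equation*}
operations.
If $A$ is regular, the solution phase finds the exact solution of
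(\ref{problem}) using
\begin{equation*}
  \Ord\bigl(k^2(Np+\Lambda_2(N))\bigr)
\end{equation*}
operations, and the same bound holds for the number of stored coefficients.
\end{theo}
\begin{proof}
The two tests in Figure~\ref{fi:setup} bound the order of every front that
is formed, whether or not $A$ is regular.
There are $\Ord(2^G)$ leaves, and their fronts have order at most
$2k\,\#\Blk_\sigma=\Ord(kp)$.
There are $\Ord(2^g)$ nodes with sons in generation $g$, and their fronts
have order at most $2k(\beta(\sigma_1)+\beta(\sigma_2))=\Ord(kf_g)$.
For fixed $a\geq 1$, we use $2^G\leq N/p$ to get
\begin{equation}\label{frontsum}
  \sum_\sigma\ord(F_\sigma)^a
  =\Ord\Bigl(k^a\Bigl(2^Gp^a
      +N^{a\gamma}\sum_{g=0}^G2^{g(1-a\gamma)}\Bigr)\Bigr)
  =\Ord\bigl(k^a(Np^{a-1}+\Lambda_a(N))\bigr).
\end{equation}
In an arbitrary $m\times m$ matrix over a field, a regular submatrix of
largest order can be found deterministically in $\Ord(m^\tau)$ operations,
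together with its inverse and its determinant
\cite{IMH82}, \cite[Chapter~16]{BCS97}.
The setup thus spends $\Ord(\ord(F_\sigma)^\tau)$ operations on the node
$\sigma$.
The storage and the work of the solution phase for this node are
$\Ord(\ord(F_\sigma)^2)$.
The result follows from Lemma~\ref{le:correct} and (\ref{frontsum}) with
$a=\tau$ and $a=2$.
\end{proof}

This proves (\ref{intro_bounds}).
Inserting the values of $N$ and $p$ from Remark~\ref{re:standard} gives the
table in the introduction.

\begin{rema}[Many right-hand sides]
Consider real matrices of bounded rank on quasi-uniform volume meshes in
$\bbbr^3$.
One right-hand side costs $\Ord(n^{4/3})$ operations, but $s\geq n^{1/3}$
of them can be treated together in $\Ord(sn^{1+\varepsilon})$.
Indeed, an $m\times m$ matrix can be applied to $\lceil\sqrt m\,\rceil$
vectors in $\Ord(m^{2+\varepsilon})$ operations
\cite[Corollary~1.2]{UZ26}.
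All fronts have order $m=\Ord(s^2)$, so each costs
$\Ord(sm^{3/2+\varepsilon})$, and (\ref{frontsum}) applies with
$a=3/2+\varepsilon$.
\end{rema}

\section{Model problems and lower bounds}

We now show that both terms in the cost of the setup are necessary for
$d\leq 2$.
Let $\bbbk=\bbbr$.
An \emph{exact algorithm} for a fixed block structure receives the factors
in (\ref{hmatrix}) and the vector $z$.
It may use real constants and the four arithmetic operations, and it may
branch on comparisons, which count as operations.
It does not have to be based on elimination, and any work that depends only
on the structure is free.

We need three classical results.
\begin{itemize}
\item If a polynomial can be computed without divisions using $t$
  multiplications, linear combinations being free, then all its first
  partial derivatives can be computed with $3t$ multiplications
  \cite{BAST83}.
\item If the direct sum of $r$ copies of the trilinear form
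  $\mathop{\rm trace}(RPQ)$ of $h\times h$ matrices is a limit of complex
  tensors of rank at most $\varrho$, where $\varrho>r$, then
  $rh^\omega\leq\varrho$.
  This is Sch\"onhage's inequality \cite{SC81}; see
  \cite[Chapters~15 and~20]{BCS97}, also for the fact that $\omega$ is the
  same over $\bbbr$ and ${\mathbb C}$.
\item A connected solvable algebraic group acting on a nonempty complex
  projective variety has a fixed point \cite[Theorem~10.4]{BO91}.
\end{itemize}
Andrews and Forbes \cite{ANFO22} degenerate a multiple of the determinant
to a product of leading minors, and Andrews \cite{AN22} extracts a matrix
product from these minors.
We apply their method to a denominator that contains several determinants
at once.

\begin{lemm}[Dense systems]
\label{le:dense}
Let $X_1,\ldots,X_r$ be $m\times m$ matrices of independent indeterminates.
A sequence of arithmetic operations that starts from real affine functions
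of their entries and computes the $r$ rational functions $(X_i^{-1})_{11}$
has length $S\geq rm^\omega/4500$.
\end{lemm}
\begin{proof}
The functions are distinct and not affine, so $S\geq r$.
This settles the case $m\leq 2$.
Let $m\geq 3$ and $h:=\lfloor m/3\rfloor\geq m/5$.

We add the $r$ results and represent each intermediate value by a
numerator and a denominator, without cancelling.
Using at most $3(S+r)\leq 6S$ multiplications and no divisions, we obtain
polynomials $g$ and $f\neq 0$ with
\begin{equation*}
  \frac{g}{f}=\sum_{i=1}^r\frac{\det X_i'}{\det X_i},
\end{equation*}
where $X_i'$ is $X_i$ without its first row and column.
The polynomial $\det X_i$ is irreducible and divides neither $\det X_i'$
nor $\det X_j$ for $j\neq i$.
Clearing denominators shows that it divides $f$.

The substitutions $X_i\mapsto L_iX_iU_i$ with regular complex lower and
upper triangular matrices $L_i$ and $U_i$ form a connected solvable group.
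It acts on the space of polynomials of degree at most $\deg f$ that are
divisible by every $\det X_i$.
In the associated projective space, the closure of the orbit of $f$
contains a fixed point, represented by a polynomial $f_0\neq 0$.
The Zariski closure of an orbit equals its Euclidean closure, so $f_0$ is a
limit of polynomials that can be computed with $6S$ multiplications.

A substitution multiplies $f_0$ by a character of the group, i.e., by a
product of integer powers of the diagonal entries of the $L_i$ and $U_i$.
Let $\Delta_j$ denote the leading principal minor of order $j$, with
$\Delta_0=1$.
If these minors do not vanish, we have $X_i=L_iU_i$ with a unit lower
triangular matrix $L_i$ and $(U_i)_{jj}=\Delta_j(X_i)/\Delta_{j-1}(X_i)$.
Hence there are integers $e_{ij}$ with
\begin{equation}\label{minors}
  f_0(X_1,\ldots,X_r)=f_0(I,\ldots,I)\prod_{i=1}^r\prod_{j=1}^m
  \left(\frac{\Delta_j(X_i)}{\Delta_{j-1}(X_i)}\right)^{e_{ij}}
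\end{equation}
on a dense open set.
In particular $f_0(I,\ldots,I)\neq 0$, and we scale this value to one.
On diagonal matrices, $f_0$ is a monomial with the exponents $e_{ij}$.
It is divisible by every $\det X_i$, so all $e_{ij}$ are positive.

We now insert
\begin{equation*}
  X_i=\begin{pmatrix}
    I_{m-3h} & & & \\
    & I_h & P_i & \\
    & & I_h & Q_i\\
    & R_i & & I_h
  \end{pmatrix}
\end{equation*}
with $h\times h$ matrices $P_i,Q_i,R_i$ of indeterminates.
The first $m-h$ leading minors equal one, and the remaining Schur
complement is $I+R_iP_iQ_i$.
For $j=m-h+\nu$ with $1\leq\nu\leq h$, the quotient in (\ref{minors}) is
therefore $1+(R_iP_iQ_i)_{\nu\nu}$ up to terms of degree at least six.
The part of $f_0$ that is trilinear in $P=(P_i)_i$, $Q=(Q_i)_i$ and
$R=(R_i)_i$ is
\begin{equation}\label{trilinear}
  \sum_{i=1}^r\sum_{\nu=1}^he_{i,m-h+\nu}\,(R_iP_iQ_i)_{\nu\nu}.
\end{equation}
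After scaling the rows of the $R_i$, this is the direct sum of $r$ matrix
products.

It remains to bound the rank of the trilinear part of a polynomial computed
with $6S$ multiplications.
Its derivatives with respect to $R$, taken at $R=0$, require at most $18S$
multiplications.
The part of a product that is bilinear in $P$ and $Q$ is a linear
combination of the bilinear parts of its factors and of two products of a
linear form in $P$ with a linear form in $Q$.
By induction, the bilinear parts of all derivatives lie in the span of
$36S$ such products, i.e., the trilinear part has rank at most $36S$.
Since (\ref{trilinear}) is a limit of these tensors, Sch\"onhage's
inequality gives $36S\geq rh^\omega\geq rm^\omega/125$.
\end{proof}

Two model problems allow us to hide dense systems in an
${\mathcal H}$-matrix.
The first is a mesh that is refined geometrically towards several points.
The second is a grid of crossing lines, which for $d<2$ is a Cantor
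crossbar in the spirit of \cite{SSS18}.

\begin{theo}[Lower bound]
\label{th:lower}
Let $1\leq d\leq 2$.
There are constants $C_{\rm geo},C_{\rm sp},c_d>0$, depending only on $d$,
with the following property.
For all $k,p,N\in\bbbn$ with $N\geq 2p$, there is a block structure with at
most $N$ blocks on at most $p$ levels, for points of dimension $d$ in
$\bbbr^2$, such that every exact algorithm solving (\ref{problem}) for all
${\mathcal H}$-matrices of rank $k$ with $\|A-I\|_\infty\leq 1/2$ needs at
least
\begin{equation*}
  c_d\,k^\omega\bigl(Np^{\omega-1}+N^{\omega(1-1/d)}\bigr)
\end{equation*}
operations in the worst case.
\end{theo}
\begin{proof}
It suffices to give one structure for each of the two terms.
In both cases, the factors in (\ref{hmatrix}) will be affine functions of
dense $m\times m$ matrices $X_1,\ldots,X_r$, we will have
$\|A-I\|_\infty\leq 1/2$ if all $X_i$ are close to the identity, and the
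solution for a fixed $z$ will contain the numbers $(X_i^{-1})_{11}$.
An algorithm of bounded cost has finitely many computation paths, each
followed on a semialgebraic set.
One of them is therefore followed on a nonempty open set of such matrices
$X_i$, and it computes the $(X_i^{-1})_{11}$ as rational functions.
By Lemma~\ref{le:dense}, its length is $\Omega(rm^\omega)$.

\emph{Graded mesh.}
Let $r:=\lfloor N/(2p)\rfloor\geq N/(4p)$ and $m:=kp$.
We attach $k$ indices to each of the points $(2i+2^{-j},0)$ with
$1\leq i\leq r$ and $1\leq j\leq p$.
Since they lie on a line, they have dimension $d$ with constant $2$.
Let $A$ be block diagonal with the diagonal blocks $X_1,\ldots,X_r$, and
view each $X_i$ as a $p\times p$ array of $k\times k$ matrices.
For each pair $(i,j)$ we introduce two blocks of level $j$.
One holds the entries $(j,j')$ of this array with $j'\geq j$, the other the
entries $(j',j)$ with $j'>j$.
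Both have rank at most $k$, and as their support we use the indices at the
points $(2i+2^{-j'},0)$ with $j'\geq j$.
This is a block structure with $C_{\rm sp}=2$, $2rp\leq N$ blocks and $p$
levels.
Taking the first unit vector as the right-hand side for each $X_i$, we
obtain the bound $\Omega(rm^\omega)=\Omega(k^\omega Np^{\omega-1})$.

\emph{Crossing lines.}
We may assume that $d>1$ and that $N$ is large, since otherwise the first
term dominates up to a constant.
Let $\lambda:=2^{1/(d-1)}\geq 2$, let $L$ be maximal such that
$q:=\lceil\lambda^L\rceil$ satisfies $2^{L+1}q\leq N$, and let
\begin{equation*}
  {\mathcal J}:=\Bigl\{\Bigl\lfloor\sum_{\nu=0}^{L-1}
     \epsilon_\nu\lambda^\nu\Bigr\rfloor :
     \epsilon_\nu\in\{0,1\}\Bigr\}
  \subseteq{\mathcal Z}:=\{0,\ldots,q-1\}.
\end{equation*}
For $a\in\bbbn_0$, we group the sums according to their digits
$\epsilon_\nu$ with $\nu\geq a$.
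Due to $\lambda\geq 2$, each group has diameter less than $\lambda^a$, and
the smallest elements of different groups are at least $\lambda^a$ apart.
The case $a=0$ shows $\#{\mathcal J}=2^L$, and since $N$ is of the order
$\lambda^{Ld}$, we have $\#{\mathcal J}=\Omega(N^{1-1/d})$.

Let $1\leq\delta\leq R$, $a:=\lfloor\log_\lambda R\rfloor$ and
$a':=\lfloor\log_\lambda\delta\rfloor$.
The elements of ${\mathcal J}$ in an interval of length $R$ come from
$\Ord(1)$ groups for $a$, and each of these consists of at most
$2^{a-a'}\leq 2(R/\delta)^{d-1}$ groups for $a'$.
They can thus be covered by $\Ord((R/\delta)^{d-1})$ intervals of length
$\delta$.
Since ${\mathcal J}$ consists of integers, this bound extends to all
$0<\delta\leq R$.
It follows that
$({\mathcal Z}\times{\mathcal J})\cup({\mathcal J}\times{\mathcal Z})$ has
dimension $d$ with a constant depending only on $d$.

We attach an unknown $u_{ij}\in\bbbr^k$ to each point
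$(i,j)\in{\mathcal Z}\times{\mathcal J}$ and an unknown $v_{ij}\in\bbbr^k$
to each point $(i,j)\in{\mathcal J}\times{\mathcal Z}$.
Let $r:=1$, $m:=k\,\#{\mathcal J}$ and $X_1=I-M$, where $M$ consists of
$k\times k$ matrices $M_{ij}$ with $i,j\in{\mathcal J}$.
With $\alpha:=1/8$, we consider the equations
\begin{align*}
  u_{jj}-\alpha v_{jj}&=z_j,\\
  u_{ij}-\alpha u_{i'j}&=0\qquad(i\neq j),\\
  v_{ij}-\alpha\sum_{j'}v_{ij'}-\alpha^{-2|i-j|-1}M_{ij}u_{ij}&=0.
\end{align*}
Here $i'$ is the neighbour of $i$ in the direction of $j$, the sum runs
over $j'\in\{j-1,j+1\}\cap{\mathcal Z}$ with $|j'-i|>|j-i|$, and the term
with $M_{ij}$ is omitted for $j\notin{\mathcal J}$.
The matrix $A$ of this system satisfies $\|A-I\|_\infty\leq 1/2$ for
sufficiently small $M$.
The $k$ rows of each equation form one block of rank at most $k$.
Its support lies within distance one of $(i,j)$, and we give it the level
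$-1$.
This is a block structure with $C_{\rm sp}=50$, $2^{L+1}q\leq N$ blocks and
one level.

The second equation yields $u_{ij}=\alpha^{|i-j|}u_{jj}$, and the third
then yields
\begin{equation*}
  \alpha v_{ii}=\sum_{j\in{\mathcal J}}M_{ij}u_{jj}.
\end{equation*}
By the first equation, $(u_{jj})_j=X_1^{-1}(z_j)_j$.
Taking the first unit vector for $(z_j)_j$, we obtain the bound
$\Omega(m^\omega)=\Omega(k^\omega N^{\omega(1-1/d)})$.
\end{proof}

For bounded $k$, $p=\Ord(\log N)$ and $1\leq d\leq 2$,
Theorems~\ref{th:main} and~\ref{th:lower} show that the optimal worst-case
exponent of an exact solver is
\begin{equation*}
  \max\{1,\ \omega(1-1/d)\}.
\end{equation*}
In this range, almost linear complexity is possible precisely for
$d\leq\omega/(\omega-1)$.
For $d=2$ and $k=1$, the second model problem lives on a uniform square
grid with two unknowns per point and couples only neighbouring points.
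After scaling, it is a standard ${\mathcal H}$-matrix of rank two in the
sense of Remark~\ref{re:standard}.
The exponent $\omega/2$ is therefore already necessary for uniform meshes
on a flat surface.

\begin{rema}[Solution phase]
In the first model problem, choose the entries of the $X_i$ algebraically
independent over ${\mathbb Q}$.
A sequence of $S$ arithmetic operations that maps $z$ to $A^{-1}z$ reads at
most $2S$ precomputed numbers, and the field generated by these numbers
contains the $rm^2$ algebraically independent entries of the $X_i^{-1}$.
Hence $S\geq k^2Np/8$, whatever the cost of the setup.
The bound for our solution phase is thus of optimal order for $d<2$, and
also for $d=2$ if $p=\Omega(\log N)$.
\end{rema}

\begin{rema}[Limitations]
The lower bounds refer to the worst block structure with given parameters.
In particular, the term $Np^{\omega-1}$ comes from graded meshes and is not
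a lower bound for the simple format.
For uniform volume meshes in $\bbbr^3$, we do not know whether the exponent
$2\omega/3$ can be reduced.
All results concern exact arithmetic: we have neither analysed rounding
errors nor carried out numerical experiments, and a floating point
implementation would need a suitable strategy for the rank decisions in
(\ref{step}).
\end{rema}

\end{document}
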